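\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\EMB}{\mathsf{E}_{\mathrm{MB}}}
\newcommand{\QMB}{Q_{\mathrm{MB}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\OO}{\mathrm{O}}
\DeclareMathOperator{\Var}{Var}

\title{\bf A Short Proof of Gaussian Edge Fluctuations for the Multiplier Bootstrap of Large Covariance Matrices}
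\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bootstrap multipliers of slowly vanishing variance make the leading non-spiked eigenvalues of a large sample covariance matrix asymptotically Gaussian, conditionally on the data. This is the main theorem of Ding, Hu and Xie (2026). Their proof combines a published rigidity estimate with a stability analysis of two nonlinear equations for the spectral edge. We keep the rigidity estimate and remove the stability analysis. We write the edge as a minimum, and compare two edges by inserting the minimizer of one problem into the other. It follows that each of these eigenvalues equals, up to a negligible error, the deterministic bootstrap edge times the sample mean of the multipliers. The proof covers the whole range of multiplier variances and needs no condition on the strength of the spikes. It also corrects the variance constant printed in the original statement.
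\end{abstract}

\section{Introduction}

The right edge $\sE$ of the bulk spectrum of a large sample covariance matrix marks the point beyond which an eigenvalue indicates a signal. Confidence intervals for $\sE$ are hard to obtain from the Tracy--Widom law, whose scaling depends on the unknown population spectrum. \citet{DHX} avoid this law by reweighting the observations at random. The weights are close to one, but they move the edge by more than the Tracy--Widom scale $n^{-2/3}$, and this movement is Gaussian.

To be specific, let $X$ be a $p\times n$ matrix with i.i.d.\ centered entries of variance $1/n$, and let $\Sigma$ be a population covariance matrix with $r$ spikes. The bootstrap matrix is
\begin{equation}\label{eq_model}
\QMB=\Sigma^{1/2}X\Xi^2X^\top\Sigma^{1/2},\qquad \Xi^2=\operatorname{diag}(\xi_1^2,\dots,\xi_n^2),
\end{equation}
with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The multipliers $\xi_j^2$ are i.i.d., with mean one and variance of order $n^{-1/3+\delta}$. Theorem~3.1 of \citet{DHX} states that, for fixed $i$ and conditionally on $X$, the eigenvalue $\lambda_{r+i}$ is asymptotically normal around a deterministic bootstrap edge $\EMB$. In this paper, we give a short proof of that theorem.

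Section~\ref{sec_literature} reviews the earlier work, and Section~\ref{sec_overview} explains what is simplified.

\subsection{Related literature}\label{sec_literature}

Three lines of work are relevant. The first concerns Gaussian fluctuations caused by a random edge. The principle is to condition on the random weights, locate the eigenvalue at the edge of the conditional model, and linearize that edge in the weights. It appears for deformed Wigner matrices in \citet{Johansson} and \citet{LeeSchnelli}, and for covariance matrices in \citet{KLP}, \citet{DXYZ}, \citet{DHX} and \citet{Xie}. We follow this principle too.

Besides \citet{DHX}, the closest work is \citet{MYZ}, on observations with dependent coordinates and fluctuating norms. Their Proposition~2.12 shows that the random part of the edge is, to first order, $\sE$ times the centered average of the normalized squared norms. Their Corollary~2.14(iii) gives an unconditional Gaussian limit for the largest eigenvalue of a model without spikes, and their Corollary~2.16 removes the Gaussian part by dividing by this average. Thus the role of the sample mean and the form of our variance are already present in their work. Their argument, designed for a much more general model, uses a stability analysis of the empirical edge, new local laws and Tracy--Widom universality.

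The second line concerns separable covariance matrices with deterministic weights. Their limiting spectral measure is analyzed by \citet{CH}, and the rigidity of their extreme eigenvalues is proved by \citet{Yang} and \citet{DY}. As in \citet{DHX}, this rigidity is quoted and not reproved here.

The third line concerns variational formulas for spectral edges, which go back to \citet{Lehner}. Versions for covariance-type models are given by \citet{BCSvH}, \citet{PvH} and \citet{MS}. Lemma~\ref{lem_formula} below is a scalar formula of this kind, and we do not claim it as new. We prove it directly by the classical method of majorants. The Laurent series of a self-consistent equation is also used to bound a spectral edge by \citet{EM}.

\subsection{Main result and simplifications}\label{sec_overview}

Let $S=n^{-1}\sum_{j}\xi_j^2$. Theorem~\ref{thm_main} shows that
\[
\lambda_{r+i}=S\,\EMB+\oo_{\PP}\Big(\sqrt{\Var(\xi^2)/n}\Big).
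\]
Since $S$ is independent of $X$, the conditional Gaussian limit follows from the central limit theorem for a sample mean.

Our contribution is the way the random edge is compared with $\EMB$. In \citet[Lemma~C.1 and Section~D.1]{DHX}, each edge solves a system $F=\partial_xF=0$ in two unknowns. Comparing the two systems takes a non-degeneracy condition on the Jacobian, uniform concentration of three empirical transforms, a contraction argument and an expansion of the difference of the equations. A further calculation simplifies the variance. None of these steps is needed here. The minimum formula gives a Lipschitz bound for the edge by one substitution, and the only random quantities left to estimate are sample means and an empirical distribution function.

The limiting variance parameter is $\mathsf v=\sE^2\Var(\xi^2)$. This differs from formula (3.11) of \citet{DHX}, which contains two algebraic slips; with that formula the statement is false in general (Remark~\ref{rmk_variance}). We prove the theorem with the correct constant. Their confidence interval estimates its scale from bootstrap replicates, so the procedure is unchanged. We do not revisit their subsequent results on coverage and power.

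Section~\ref{sec_theory} states the assumptions and the theorem. Appendix~\ref{app_prelim} records the rigidity estimate, Appendix~\ref{app_proof} proves the theorem, and Appendix~\ref{app_lemmas} proves the auxiliary results.

\section{Theoretical results}\label{sec_theory}

All limits are taken as $n\to\infty$. The data satisfy Assumption~3.1 of \citet{DHX}.

\begin{assumption}\label{ass_X}
The entries of $X=(x_{ij})$ are real and i.i.d., with $\E x_{ij}=0$ and $\E x_{ij}^2=1/n$. For each $k\in\mathbb N$, the moment $\E|\sqrt n\,x_{ij}|^k$ is bounded uniformly in $n$.
\end{assumption}

\subsection{The multipliers and their construction}

\begin{assumption}\label{ass_xi}
The multipliers are i.i.d.\ copies of $\xi^2$, independent of $X$. For a constant $0<\delta<1/3$,
\begin{equation}\label{eq_feasible}
\E\xi^2=1,\qquad s^2:=\Var(\xi^2)\asymp n^{-1/3+\delta}.
\end{equation}
The law $\nu$ of $\xi^2$ is supported in $[0,1+\oo(1)]$, and $\gamma:=\E|\xi^2-1|^3=\oo(s^2)$.
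\end{assumption}

Condition \eqref{eq_feasible} is the feasibility condition of \citet[Definition~2.1]{DHX}. Their multipliers are rescaled chi-squared variables. Because these are unbounded, their theory, including the edge $\EMB$, refers to a truncated version (their Remark~D.1). The properties asked of that version are \eqref{eq_feasible} and support in $[1-\oo(1),1+\oo(1)]$, and every such law satisfies Assumption~\ref{ass_xi}. So does their explicit truncation, which we now recall.

\begin{example}\label{ex_chi}
Let $\zeta=\chi^2_{\sN}/\sN$ with $\sN\asymp n^{1/3-\delta}$. Fix a constant $C_0\ge4$, and put
\[
G=\Big\{|\zeta-1|\le C_0\sqrt{(\log n)/\sN}\Big\},\qquad \theta=\E[\zeta\mathbf 1_{G^c}],\qquad \xi^2=\zeta\mathbf 1_G+\theta .
\]
Then Assumption~\ref{ass_xi} holds, and
\begin{equation}\label{eq_chi}
\PP(G^c)\le 2n^{-2},\qquad \theta=\OO(n^{-1}),\qquad s^2=(1+\oo(1))\,2/\sN .
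\end{equation}
These facts are checked in Section~\ref{sec_chi}.
\end{example}

\subsection{Background from random matrix theory}

Let $\Sigma_0$ be the non-spiked population covariance matrix, with eigenvalues $\sigma_1\ge\dots\ge\sigma_p>0$. For a compactly supported law $\mu$ on $[0,\infty)$ with mean one, define
\[
A(a)=\frac1n\sum_{i=1}^p\frac{\sigma_i}{1-\sigma_ia},\qquad B_\mu(b)=\int\frac{t}{1-tb}\,\mu(\dd t).
\]
For $z$ in the upper half-plane $\mathbb C_+$, the system
\begin{equation}\label{eq_system}
-z\,m_1=A(-m_2),\qquad -z\,m_2=B_\mu(-m_1)
\end{equation}
has a unique solution $(m_1,m_2)\in\mathbb C_+^2$. This solution is analytic in $z$, and
\begin{equation}\label{eq_m}
m_\mu(z):=\frac1p\sum_{i=1}^p\frac{1}{-z(1+\sigma_im_2(z))}=-\frac1z-\frac np\,m_1(z)m_2(z)
\end{equation}
is the Stieltjes transform of a probability measure $\varrho_\mu$ on $[0,\infty)$; see \citet[Propositions~1.1 and~1.2]{CH}. We write
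\[
\cE(\mu)=\sup\operatorname{supp}\varrho_\mu,\qquad a_\mu=-m_2(\cE(\mu)),\qquad b_\mu=-m_1(\cE(\mu)),
\]
where values on the real axis are limits from $\mathbb C_+$. For $\mu=\nu$, the functions $m_1,m_2$ are the $m_{1n,c},m_{2n,c}$ of \citet{DHX}.

The right edge of the generalized Marchenko--Pastur law is
\begin{equation}\label{eq_E}
\sE=\min_{0<a<1/\sigma_1}g(a)=g(a_*),\qquad g(a):=\frac1a+A(a);
\end{equation}
see \citet[Section~2.2]{KY}. In the notation of \citet{DHX}, $g(a)=f(-a)$ and $a_*=-\mathsf b=-m(\sE)$. The bootstrap edge and the edge bias are
\[
\EMB=\cE(\nu),\qquad \Delta_{\mathrm{edge}}=\sE-\EMB .
\]

\begin{assumption}\label{ass_model}
The matrices $\Sigma_0$ and $\Sigma$ are deterministic. For constants $\tau,\tau_0\in(0,1)$ and a fixed integer $r\ge0$:
\begin{enumerate}
\item[(i)] $\tau\le p/n\le\tau^{-1}$ and $\tau\le\sigma_p\le\sigma_1\le\tau^{-1}$;
\item[(ii)] $|1-\sigma_1a_\nu|\ge\tau_0$;
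\item[(iii)] $\Sigma-\Sigma_0$ is positive semidefinite and has rank at most $r$.
\end{enumerate}
\end{assumption}

\begin{remark}
Assumption~\ref{ass_model} is implied by Assumption~3.2 of \citet{DHX}. Condition (ii) is part of their Assumption~B.1. Condition (iii) holds because their $\Sigma$ is obtained by raising $r$ eigenvalues of $\Sigma_0$ above $1/a_*>\sigma_1$. Their separation condition on the spikes is not needed.
\end{remark}

\subsection{Asymptotic normality of the leading non-spiked eigenvalues}

\begin{theorem}\label{thm_main}
Suppose that Assumptions~\ref{ass_X}--\ref{ass_model} hold, and fix an integer $i\ge1$. Then
\begin{equation}\label{eq_expansion}
\lambda_{r+i}=S\,\EMB+\oo_{\PP}(s/\sqrt n).
\end{equation}
Moreover, let $\mathsf v=\sE^2s^2$ and let $\Phi$ be the standard normal distribution function. With probability $1-\oo(1)$,
\begin{equation}\label{eq_clt}
\sup_{x\in\mathbb R}\Big|\PP\Big(\sqrt{n/\mathsf v}\,\big(\lambda_{r+i}-\sE+\Delta_{\mathrm{edge}}\big)\le x\,\Big|\,X\Big)-\Phi(x)\Big|=\oo(1).
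\end{equation}
In Example~\ref{ex_chi}, \eqref{eq_clt} also holds when $\QMB$ is formed from the untruncated variables $\zeta_j$, with the same $\Delta_{\mathrm{edge}}$ and with $\mathsf v=2\sE^2/\sN$.
\end{theorem}

By a union bound, \eqref{eq_clt} holds simultaneously for $1\le i\le\mathrm K$, for any fixed $\mathrm K$.

\begin{remark}[The variance constant]\label{rmk_variance}
Formula (3.11) of \citet{DHX} gives the variance parameter as
\[
\Big(\frac{\mathfrak C_1}{\mathfrak C_2}\Big)^2(\sE a_*)^2s^2,\qquad\text{where}\quad \mathfrak C_k=\frac1n\sum_{i=1}^p\frac{\sigma_i^k}{\sE^2(1-\sigma_ia_*)^2}.
\]
Since $g'(a_*)=0$, we have $\sE^2\mathfrak C_2=A'(a_*)=a_*^{-2}$ and $\sE^2\mathfrak C_1=A(a_*)+a_*A'(a_*)=\sE$. The printed expression therefore equals $\sE^4a_*^6s^2$. It cannot be correct in general: doubling $\Sigma$ and $\Sigma_0$ doubles all eigenvalues and edges, but divides this expression by four.

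The linearization in their Lemma~C.1 has the inverse ratio, as does formula (3.12) of \citet{Xie}. Also, the derivative of $t/(1+tx)$ at $t=1$ is $(1+x)^{-2}$, so the exponent of $\sE a_*$ should be four. These two corrections give $(\mathfrak C_2/\mathfrak C_1)^2(\sE a_*)^4s^2=\sE^2s^2$, which is our $\mathsf v$.
\end{remark}

\subsection{Proof strategy}

Dividing the multipliers by $S$ divides every eigenvalue by $S$. The empirical law $\widetilde\nu$ of the rescaled multipliers has mean exactly one, like $\nu$. Consider the decomposition
\begin{equation}\label{eq_decomposition}
\lambda_{r+i}/S-\EMB=\big(\lambda_{r+i}/S-\cE(\widetilde\nu)\big)+\big(\cE(\widetilde\nu)-\cE(\nu)\big).
\end{equation}
We show that both terms are negligible on the scale $s/\sqrt n\asymp n^{-2/3+\delta/2}$. The first is handled by rigidity and interlacing, as in \citet{DHX}. For the second, the minimum formula bounds the difference of the edges by the integral of one smooth function against $\widetilde\nu-\nu$. The linear part of this function drops out because the means agree. What remains is small because the multipliers concentrate near one.

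\appendix

\section{A preliminary result in random matrix theory}\label{app_prelim}

The following is the only estimate on random matrices that we use. It concerns deterministic weights.

\begin{lemma}[Rigidity; {\citealp[Theorem~3.6]{DY}}]\label{lem_rigidity}
Suppose that Assumptions~\ref{ass_X} and \ref{ass_model}(i) hold, and fix $k\in\mathbb N$ and $c,\eta>0$. Let $D$ be a deterministic $n\times n$ diagonal matrix with entries in $[0,2]$ and trace $n$. Suppose that the empirical law $\mu$ of these entries satisfies
\begin{equation}\label{eq_regular}
1-\sigma_1a_\mu\ge c,\qquad 1-\|D\|\,b_\mu\ge c .
\end{equation}
Then, uniformly in such $D$,
\[
\PP\Big(\big|\lambda_k(\Sigma_0^{1/2}XDX^\top\Sigma_0^{1/2})-\cE(\mu)\big|>n^{-2/3+\eta}\Big)\to0 .
\]
\end{lemma}

This is estimate (3.10) of \citet{DY} without spikes; see also \citet[Theorem~3.8]{Yang}. Condition \eqref{eq_regular} is their Assumption~2.6. Their requirement that $\mu$ not concentrate at zero holds because $\mu([0,1/2])\le2/3$. Their bound is $n^{\eta}(n^{-2/3}+\phi_n^2)$ for entries bounded by $\phi_n$, and we take $\phi_n=n^{-1/3}$. By Assumption~\ref{ass_X}, setting larger entries to zero changes $X$ with probability $\oo(1)$. It changes the first two moments by $\OO(n^{-3})$, which their Assumption~2.2 allows.

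\section{Proof of Theorem~\ref{thm_main}}\label{app_proof}

We use two deterministic lemmas, which are proved in Appendix~\ref{app_lemmas}. At positive arguments, $A$ and $B_\mu$ are understood as the sums of their Taylor series at zero, with values in $(0,\infty]$. Every moment of $\mu$ is at least one, by Jensen's inequality. Hence
\begin{equation}\label{eq_finite}
A(a)<\infty\ \Longrightarrow\ a<\frac1{\sigma_1},\qquad\quad
B_\mu(b)<\infty\ \Longrightarrow\ b<1\ \text{ and }\ B_\mu(b)\ge\frac1{1-b}.
\end{equation}

\begin{lemma}[The edge as a minimum]\label{lem_formula}
For every compactly supported law $\mu$ on $[0,\infty)$ with mean one,
\begin{equation}\label{eq_formula}
\cE(\mu)=\min_{a,b>0}\ \max\Big\{\frac{A(a)}{b},\ \frac{B_\mu(b)}{a}\Big\}.
\end{equation}
Moreover, $a_\mu,b_\mu>0$, and both ratios equal $\cE(\mu)$ at $(a,b)=(a_\mu,b_\mu)$.
\end{lemma}

Let $\cP_\varepsilon$ be the set of laws on $[0,1+\varepsilon]$ with mean one. For laws $\mu,\mu'$ on $[0,2]$ with distribution functions $F_\mu,F_{\mu'}$, define the distance
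\[
\sd(\mu,\mu')=\int_0^2|t-1|\,|F_\mu(t)-F_{\mu'}(t)|\,\dd t .
\]

\begin{lemma}[Comparison of edges]\label{lem_compare}
Under Assumption~\ref{ass_model}(i), there are constants $c_0\in(0,1)$ and $C>0$, depending only on $\tau$, such that for all $0\le\varepsilon\le c_0$ and $\mu,\mu'\in\cP_\varepsilon$,
\begin{gather}
\sE\le\cE(\mu)\le(1+\varepsilon)\sE,\qquad |a_\mu-a_*|\le C\sqrt\varepsilon,\qquad 1-(1+\varepsilon)b_\mu\ge c_0,\label{eq_apriori}\\
|\cE(\mu)-\cE(\mu')|\le C\,\sd(\mu,\mu').\label{eq_lipschitz}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
By Chebyshev's inequality, the event $\Omega=\{|S-1|\le n^{-1/2}\}$ has probability at least $1-s^2=1-\oo(1)$. Let $\widehat\nu$ be the empirical law of the $\xi_j^2$. On $\Omega$, let $D=\Xi^2/S$ and let $\widetilde\nu$ be the empirical law of its entries. There is a deterministic $\varepsilon=\varepsilon_n\to0$ such that $\nu,\widetilde\nu\in\cP_\varepsilon$ on $\Omega$.

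\medskip\noindent\emph{Step 1: the second term of \eqref{eq_decomposition}.}
For $t\ne1$, the variable $F_{\widehat\nu}(t)$ has mean $F_\nu(t)$ and variance
\[
\frac{F_\nu(t)(1-F_\nu(t))}{n}\le\frac{\PP(|\xi^2-1|\ge|t-1|)}{n}\le\frac{\gamma}{n|t-1|^3}.
\]
We integrate, as in the usual bound for the empirical Wasserstein distance \citep{BL}, and get
\[
\E\,\sd(\widehat\nu,\nu)\le\sqrt{\gamma/n}\int_0^2|t-1|^{-1/2}\,\dd t=4\sqrt{\gamma/n}=\oo(s/\sqrt n).
\]
On $\Omega$, passing from $\widehat\nu$ to $\widetilde\nu$ moves the atom $\xi_j^2$ by at most $2|S-1|$. Along the way, $|t-1|\le|\xi_j^2-1|+2|S-1|$. Hence
\[
\sd(\widetilde\nu,\widehat\nu)\le2|S-1|\Big(\frac1n\sum_{j=1}^n|\xi_j^2-1|+2|S-1|\Big)=\OO_{\PP}(s^2/\sqrt n).
\]
The triangle inequality and \eqref{eq_lipschitz} give $\cE(\widetilde\nu)-\cE(\nu)=\oo_{\PP}(s/\sqrt n)$.

\medskip\noindent\emph{Step 2: the first term of \eqref{eq_decomposition}.}
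Lemma~\ref{lem_formula} and \eqref{eq_finite} give $a_\nu<1/\sigma_1$, so Assumption~\ref{ass_model}(ii) says that $1-\sigma_1a_\nu\ge\tau_0$. On $\Omega$, \eqref{eq_apriori} gives $|a_{\widetilde\nu}-a_\nu|\le2C\sqrt\varepsilon$ and $1-\|D\|b_{\widetilde\nu}\ge c_0$. Thus, for large $n$, the matrix $D$ satisfies \eqref{eq_regular} with $c=\min\{c_0,\tau_0/2\}$.

Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $\Sigma_0^{1/2}XDX^\top\Sigma_0^{1/2}$. Apply Lemma~\ref{lem_rigidity} conditionally on the multipliers, with $\eta=\delta/4$. For every fixed $k$,
\[
\ell_k-\cE(\widetilde\nu)=\OO_{\PP}(n^{-2/3+\delta/4})=\oo_{\PP}(s/\sqrt n).
\]
The matrix $D^{1/2}X^\top\Sigma XD^{1/2}$ has the same nonzero eigenvalues as $\QMB/S$. It exceeds $D^{1/2}X^\top\Sigma_0XD^{1/2}$ by a positive semidefinite matrix of rank at most $r$. By Weyl's inequalities,
\[
\ell_{r+i}\le\lambda_{r+i}/S\le\ell_i .
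\]
So the first term of \eqref{eq_decomposition} is also $\oo_{\PP}(s/\sqrt n)$. Multiplying by $S$ proves \eqref{eq_expansion}.

\medskip\noindent\emph{Step 3: conditioning on the data.}
We conclude by the same smoothing argument as \citet{DHX}. Put
\[
T=\sqrt{n/\mathsf v}\,(\lambda_{r+i}-\EMB),\qquad W=\sqrt n\,(S-1)/s .
\]
We have $\sE>1/a_*>\tau$, and $\EMB/\sE\to1$ by \eqref{eq_apriori}. Hence \eqref{eq_expansion} gives $T-W\to0$ in probability. Choose $\eta_n\to0$ with $\PP(|T-W|>\eta_n)\to0$. Since $W$ is independent of $X$,
\[
\sup_x|\PP(T\le x\mid X)-\Phi(x)|\le\sup_x|\PP(W\le x)-\Phi(x)|+\eta_n+\PP(|T-W|>\eta_n\mid X).
\]
By the Berry--Esseen theorem, the first term on the right is $\OO(\gamma s^{-3}n^{-1/2})=\oo(1)$. The last term has expectation $\oo(1)$, so Markov's inequality proves \eqref{eq_clt}.

\medskip\noindent\emph{Step 4: untruncated multipliers.}
By \eqref{eq_chi}, with probability at least $1-2/n$ no $\zeta_j$ is truncated. In that case $\zeta_j=\xi_j^2-\theta$ and $\xi_j^2\ge1/2$ for large $n$, so $(1-2\theta)\xi_j^2\le\zeta_j\le\xi_j^2$ for all $j$. The matrix \eqref{eq_model} is increasing in each multiplier. Replacing $\xi_j^2$ by $\zeta_j$ therefore multiplies $\lambda_{r+i}$ by a factor in $[1-2\theta,1]$. This is a change of $\OO_{\PP}(n^{-1})=\oo_{\PP}(s/\sqrt n)$. Since $2/\sN=(1+\oo(1))s^2$, we still have $T-W\to0$ in probability, and Step~3 applies.
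\end{proof}

\section{Proofs of the auxiliary results}\label{app_lemmas}

\subsection{Proof of Lemma~\ref{lem_formula}}

Let $M$ be the infimum on the right of \eqref{eq_formula}. It is finite, and $M\ge A(0)>0$ by \eqref{eq_finite}. Starting from $(0,0)$, iterate
\[
(\alpha,\beta)\longmapsto\big(wB_\mu(\beta),\ wA(\alpha)\big).
\]
The iterates are power series in $w$. Their coefficients are nonnegative and do not decrease along the iteration, and the coefficient of $w^k$ is fixed after $k$ steps. The limiting series $\alpha(w)=w+\cdots$ and $\beta(w)=A(0)w+\cdots$ satisfy
\begin{equation}\label{eq_series}
\alpha(w)=wB_\mu(\beta(w)),\qquad \beta(w)=wA(\alpha(w)).
\end{equation}
By positivity, \eqref{eq_series} also holds for the sums, in $(0,\infty]$, at every $w>0$.

If $0<w<1/M$, there are $a,b>0$ with $wB_\mu(b)\le a$ and $wA(a)\le b$. All iterates then stay below $(a,b)$, so both series converge at $w$. Conversely, if both converge at $w>0$, then \eqref{eq_series} shows that both ratios in \eqref{eq_formula} equal $1/w$ at $(\alpha(w),\beta(w))$, and so $w\le1/M$. Thus the smaller of the two radii of convergence is $1/M$. For $w<1/M$, \eqref{eq_finite} and \eqref{eq_series} give $\alpha(w)<1/\sigma_1$ and $\beta(w)<1$. By monotone convergence, both series also converge at $w=1/M$, and both ratios equal $M$ at $(\alpha(1/M),\beta(1/M))$.

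It remains to identify these quantities. For $z=\mathrm iy$ with $y$ large, the pair $(-\beta(1/z),-\alpha(1/z))$ lies in $\mathbb C_+^2$ and solves \eqref{eq_system}. By uniqueness and analyticity, it equals $(m_1(z),m_2(z))$ for all $z\in\mathbb C_+$ with $|z|>M$. For such $z=1/w$, \eqref{eq_m} becomes
\[
-m_\mu(1/w)=w+\frac np\,\alpha(w)\beta(w).
\]
The right side has radius of convergence exactly $1/M$, because $\alpha$ and $\beta$ are nonzero series with nonnegative coefficients. It is real for real $w$, so $\varrho_\mu$ has compact support by Stieltjes inversion. The left side is then $\sum_{k\ge0}w^{k+1}\int x^k\varrho_\mu(\dd x)$, whose radius of convergence is $1/\cE(\mu)$. Hence $\cE(\mu)=M$. Letting $z\to M$ gives $(a_\mu,b_\mu)=(\alpha(1/M),\beta(1/M))$. \qed

\subsection{Proof of Lemma~\ref{lem_compare}}

Put $L=1+\varepsilon$ and $c_0=\tau^3/16$. Assumption~\ref{ass_model}(i) gives $\sE\le g(\tau/2)\le4/\tau^2$, and $g''(a)\ge2/a^3\ge2\tau^3$ on $(0,1/\sigma_1)$.

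Insert $a=a_*$ and $b=A(a_*)/(L\sE)$ into \eqref{eq_formula}. The first ratio is $L\sE$. The second is at most $\sE$, because $B_\mu(b)\le1/(1-Lb)=a_*\sE$. Hence $\cE(\mu)\le L\sE$.

Next, Lemma~\ref{lem_formula} and \eqref{eq_finite} give
\begin{equation}\label{eq_two}
\cE(\mu)\,b_\mu=A(a_\mu),\qquad \cE(\mu)\,(1-b_\mu)\ge1/a_\mu .
\end{equation}
Adding these relations and using the convexity of $g$, we obtain
\[
L\sE\ge\cE(\mu)\ge g(a_\mu)\ge\sE+\tau^3(a_\mu-a_*)^2 .
\]
This proves the first two claims in \eqref{eq_apriori}. Since $1/a_\mu>\tau$, \eqref{eq_two} also gives $1-b_\mu\ge\tau/(2\sE)\ge2c_0$. Therefore $1-Lb_\mu\ge2c_0-\varepsilon\ge c_0$, which is the third claim.

To prove \eqref{eq_lipschitz}, insert $(a_\mu,b_\mu)$ into the formula for $\cE(\mu')$. The first ratio does not depend on the law, and $1/a_\mu\le2\sE$ by \eqref{eq_two}. With $h(t)=t/(1-tb_\mu)$, it follows that
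\[
\cE(\mu')-\cE(\mu)\le\frac{|B_{\mu'}(b_\mu)-B_\mu(b_\mu)|}{a_\mu}\le2\sE\,\Big|\int h\,\dd(\mu'-\mu)\Big| .
\]
The two laws have the same mean, so integration by parts gives
\[
\int h\,\dd(\mu'-\mu)=\int_0^L\big(h'(t)-h'(1)\big)\big(F_\mu(t)-F_{\mu'}(t)\big)\,\dd t .
\]
By \eqref{eq_apriori}, $|h''|\le2/c_0^3$ on $[0,L]$. Hence $\cE(\mu')-\cE(\mu)\le C\,\sd(\mu,\mu')$. Exchanging $\mu$ and $\mu'$ completes the proof. \qed

\subsection{Verification of Example~\ref{ex_chi}}\label{sec_chi}

The standard chi-squared bound $\PP(|\zeta-1|>u)\le2\exp(-\sN u^2/8)$, valid for $0<u<1$, gives $\PP(G^c)\le2n^{-2}$ for large $n$. By the Cauchy--Schwarz inequality, $\theta=\OO(n^{-1})$. Thus $\xi^2$ has mean one and takes values in $[0,1+\oo(1)]$. By H\"older's inequality,
\[
\|\xi^2-\zeta\|_{L^3}\le\theta+\|\zeta\|_{L^6}\,\PP(G^c)^{1/6}=\OO(n^{-1/3})=\oo(\sN^{-1/2}).
\]
Since $\Var(\zeta)=2/\sN$ and $\|\zeta-1\|_{L^3}=\OO(\sN^{-1/2})$, we get $s^2=(1+\oo(1))\,2/\sN$ and $\gamma=\OO(s^3)=\oo(s^2)$. \qed

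\end{document}
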